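# The Balanced Facility Location Problem: Short Proofs of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Schmidt and Singh [8] show that the balanced facility location problem is $\mathcal{NP}$-complete, even when the open facilities are fixed and each has room for all users. Their argument reduces from the partition problem and relies on an auxiliary result about the unique minimizer of a constrained quadratic function. We show that a one-line identity replaces this result and both directions of their argument, while retaining hardness for two facilities. We then remove the partition problem as well, with a direct reduction that assumes only the $\mathcal{NP}$-completeness of satisfiability. This reduction also gives strong $\mathcal{NP}$-completeness when the number of facilities is part of the input. All data are taken to be rational.

**Keywords** facility location problem · complexity · quadratic objective · satisfiability

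**Mathematics Subject Classification (2020)** 90C27 · 90C60 · 68Q17

## 1 Introduction

We consider a facility location model that Schmitt and Singh [9] introduce to guide the closure of recycling centers in Bavaria. User $i \in I$ has a population $U_i > 0$ and a preference $0 < P_{ij} < 1$ for facility $j \in J$. If assigned to $j$, the user occupies $W_{ij} = U_iP_{ij}$ units of its capacity $C_j$. At most $B$ facilities may open. In the notation of [8], the model reads:

$$
\begin{aligned}
\min_{x,y}\ & \sum_{j\in J} C_j\Big(1-\frac{\sum_{i\in I}W_{ij}x_{ij}}{C_j}\Big)^2 && && \text{(1a)}\\
\text{s.t. } & \sum_{j\in J} y_j \le B && && \text{(1b)}\\
& \sum_{i\in I}W_{ij}x_{ij}\le C_j && \forall j\in J && \text{(1c)}\\
& \sum_{j\in J}x_{ij}=1 && \forall i\in I && \text{(1d)}\\
& x_{ij}\le y_j\le 1,\quad x_{ij}\in\{0,1\} && \forall i\in I,\ j\in J. && \text{(1e)}
\end{aligned}
$$

Here, $y_j$ opens facility $j$, and $x_{ij}$ assigns user $i$ to it. Schmidt and Singh [8] call model (1) the Balanced Facility Location Problem (BFLP). Fixing the open facilities gives the Balanced User Assignment Problem (BUAP). If, in addition, every facility has room for all users at once, we obtain the Sufficient Capacity User Assignment Problem (SCUAP). The central theorem of [8, Theorem 2.1] is that the SCUAP is $\mathcal{NP}$-complete; i.e., the objective function causes hardness even when every assignment is feasible. The same conclusion for the BUAP and the BFLP follows [8, Theorems 2.2 and 2.3].

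The proof in [8] is the only earlier one we know for the SCUAP; we refer to its preprint version throughout. It reduces from the partition problem and treats the two implications separately. The first evaluates the objective function at an even split. The second bounds the objective function from both sides and then applies a uniqueness result [8, Proposition 2.1], whose proof is deferred to an appendix. Our first proof keeps this reduction, but evaluates the objective function at an *arbitrary* assignment, which settles both implications at once. The algebra is the parallelogram law, and the link between squared loads and even splits is classical. Garey and Johnson list the related minimum sum of squares problem as $\mathcal{NP}$-complete [5, Problem SP19], and Walter [10] shows that this objective is equivalent to the makespan on two identical machines.

Any proof along these lines leaves the combinatorial work to the hardness of the partition problem. Karp [6] derives this from satisfiability in five reductions, and Garey and Johnson [5] in three; both encode a set system in the digits of large integers. Our second proof goes from satisfiability to the SCUAP in one reduction, with small numbers. It borrows two ideas from scheduling. A large job that blocks one of the two literals of a variable appears in hardness proofs for graph balancing [1, 4], while padding with dummy jobs appears in [7]. Relatedly, Azar et al. [2] prove APX-hardness of minimizing squared loads when each job is restricted to certain machines. The SCUAP allows no such restrictions. However, its objective function rewards load, so we discourage an assignment by giving it a *smaller* weight.

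Our contributions are thus:

(i) we prove that the SCUAP is $\mathcal{NP}$-complete for two facilities by one identity, with no auxiliary minimization and no separate converse;

(ii) we prove that the SCUAP is strongly $\mathcal{NP}$-complete when the number of facilities is part of the input, using none of the lemmas or propositions of [8];

(iii) we carry both statements over to the BUAP and the BFLP.

Either (i) or (ii) alone proves the central theorem of [8] in full. Section 2 contains the definitions and proofs, and Section 3 concludes.

## 2 Complexity

We first restate the decision problems of [8]. An *assignment* of $I$ to a set of facilities $S$ splits $I$ into disjoint, possibly empty, sets $I_j$, $j\in S$. The *load* of facility $j$ is $\ell_j=\sum_{i\in I_j}W_{ij}$, and the *cost* of the assignment is

$$
z=\sum_{j\in S}C_j\Big(1-\frac{\ell_j}{C_j}\Big)^2=\sum_{j\in S}\frac{(C_j-\ell_j)^2}{C_j}. \tag{2}
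$$

The weights and the threshold are written as real numbers in [8]. Since membership in $\mathcal{NP}$ presupposes a finite encoding, we take them to be rationals written in binary. A problem is *strongly* $\mathcal{NP}$-complete if it stays $\mathcal{NP}$-complete when all numerators and denominators are written in unary.

**Definition 2.1** The Balanced User Assignment Problem (`BUAP`)

*Instance:* Users $I$ with $|I|\ge 2$, facilities $S$, capacities $C_j\in\mathbb Z^+$, weights $W_{ij}\in\mathbb Q^+$, and a threshold $M\in\mathbb Q^+$.

*Question:* Is there an assignment of $I$ to $S$ with $\ell_j\le C_j,\ \forall j\in S$, and $z\le M$?

**Definition 2.2** The Balanced Facility Location Problem (`BFLP`)

*Instance:* The data of Definition 2.1 for a set of facilities $J$, and a positive integer $B\le |J|$.

*Question:* Is there an assignment of $I$ to some $S\subseteq J$ with $|S|\le B$, such that $\ell_j\le C_j,\ \forall j\in S$, and $z+\sum_{j\in J\setminus S}C_j\le M$?

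**Definition 2.3** The Sufficient Capacity User Assignment Problem (`SCUAP`)

*Instance:* An instance of the `BUAP` in which $C_j\ge\sum_{i\in I}W_{ij},\ \forall j\in S$.

*Question:* Is there an assignment of $I$ to $S$ with $z\le M$?

All three problems lie in $\mathcal{NP}$: given the open facilities and an assignment, we can compute the loads and the cost exactly in polynomial time. Hence, only hardness needs proof. Our first proof has the same starting point as that of [8].

**Definition 2.4** The Partition Problem (`PP`)

*Instance:* Positive integers $t_1,\dots,t_n$, $n\ge 2$. We write $K=\frac12\sum_{i=1}^n t_i$.

*Question:* Is there a set $L\subseteq\{1,\dots,n\}$ with $\sum_{i\in L}t_i=K$?

**Lemma 2.1** ([6]) *The `PP` is $\mathcal{NP}$-complete.*

**Theorem 2.1** *The `SCUAP` is $\mathcal{NP}$-complete, even with two facilities.*

*Proof.* As in [8], we map an instance of the `PP`, in polynomial time, to the following instance with sufficient capacity:

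- $I\leftarrow\{1,\dots,n\}$ and $S\leftarrow\{1,2\}$;
- $W_{i1}=W_{i2}\leftarrow t_i,\ \forall i\in I$;
- $C_1=C_2\leftarrow 2K$ and $M\leftarrow K$.

The two loads of any assignment sum to $2K$, so they equal $K+d$ and $K-d$ for some $d$. By equation (2),

$$
z=\frac{(K-d)^2+(K+d)^2}{2K}=M+\frac{d^2}{K}. \tag{3}
$$

Thus, $z\le M$ if and only if $d=0$; i.e., if and only if $L=I_1$ solves the `PP`. □

Expanding the cost around an even load works for any number of facilities. This allows us to drop Lemma 2.1 and start from satisfiability itself.

**Definition 2.5** The Satisfiability Problem (`SAT`)

*Instance:* $k\ge1$ clauses over $n\ge1$ Boolean variables. A clause is a set of literals, and a literal is a variable or its negation.

*Question:* Are there truth values for the variables such that every clause contains a true literal?

**Lemma 2.2** ([3]; see also [5, Chapter 2]) *`SAT` is $\mathcal{NP}$-complete.*

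**Theorem 2.2** *The `SCUAP` is strongly $\mathcal{NP}$-complete when the number of facilities is part of the input.*

*Proof.* Given an instance of `SAT`, let $S$ be the set of all $2n$ literals. We create the following users, each with a size $w_i$ and a set of preferred facilities:

- for each variable, a user of size $k$ who prefers the two literals of that variable;
- for each clause, a user of size $1$ who prefers the literals in that clause;
- $(n-1)k$ filler users of size $1$ who prefer every literal.

The sizes sum to $C=2nk$. We set:

- $W_{ij}\leftarrow w_i$ if $i$ prefers $j$, and $W_{ij}\leftarrow w_i/2$ otherwise;
- $C_j\leftarrow C,\ \forall j\in S$, so that the capacities are sufficient;
- $M\leftarrow 2n(C-k)^2/C=(2n-1)^2k$.

No numerator or denominator exceeds $4n^2k$, so the construction takes polynomial time even in unary.

For any assignment, let $d_j=k-\ell_j$. Then, $\sum_{j\in S} d_j=C-\sum_{j\in S}\ell_j\ge0$, with equality exactly when every user is at a preferred facility. By equation (2),

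$$
z=\frac1C\sum_{j\in S}(C-k+d_j)^2=M+\frac{2(C-k)}{C}\sum_{j\in S}d_j+\frac1C\sum_{j\in S}d_j^2. \tag{4}
$$

The last two terms are nonnegative. Thus, $z\le M$ if and only if every load equals $k$, in which case every user is at a preferred facility. We show that the clauses are satisfiable if and only if such an assignment exists.

$\Longrightarrow$ Take satisfying truth values. Send each variable user to the false literal of its variable, which then has load $k$. Send each clause user to a true literal in its clause. The $n$ true literals now have total load $k$, so the $(n-1)k$ filler users can bring each of them to exactly $k$.

$\Longleftarrow$ Take an assignment in which every load equals $k$. Each variable user is at one of its own two literals; make this literal false and the other true. The variable user supplies the whole load of the false literal, so no clause user is there. Hence, each clause user is at a true literal, and this literal belongs to its clause because it is preferred. □

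Both theorems now transfer to the two general problems, by the same restrictions as in [8].

**Theorem 2.3** *The `BUAP` and the `BFLP` are $\mathcal{NP}$-complete, even with two facilities. They are strongly $\mathcal{NP}$-complete when the number of facilities is part of the input.*

*Proof.* With sufficient capacity, every assignment satisfies $\ell_j\le C_j$, so the `SCUAP` is a restriction of the `BUAP`. An instance of the `BUAP` is equivalent to the instance of the `BFLP` with $J\leftarrow S$ and $B\leftarrow|S|$, since a closed facility and an empty open facility both contribute $C_j$. Theorems 2.1 and 2.2 now give the two claims. □

The instances in both reductions also have the product form $W_{ij}=U_iP_{ij}$ of model (1). For the first, take $U_i=2t_i$ and $P_{ij}=\frac12$. For the second, take $U_i=2w_i$, with $P_{ij}=\frac12$ at preferred facilities and $P_{ij}=\frac14$ elsewhere.

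## 3 Conclusion

Both proofs write the cost of an arbitrary assignment as the threshold plus a nonnegative remainder, which vanishes exactly when every load meets its target. If the hardness of the `PP` is granted, identity (3) is the entire argument; here, the reduction is that of Schmidt and Singh, and the simplification lies in its verification. If only the hardness of `SAT` is granted, identity (4) lets one reduction replace the whole chain through the `PP`. The second proof further shows that, when the number of facilities may grow, model (1) remains $\mathcal{NP}$-hard with polynomially bounded data, equal and sufficient capacities, and only two preference values.
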